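# A short proof of the comparison theorem for Brown's and Newton's methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of Milaszewicz's comparison of Brown and Newton iterations under the hypotheses of the monotone Newton theorem. The analytic Brown iterates, and their Fourier companions, are componentwise at least as close to the solution as the Newton ones. With his irreducibility and nonlinearity assumptions they are strictly closer at every step, and this persists for discretised iterations with sufficiently small increments. All the comparisons are obtained from one identity, which writes the difference between the two methods as a sum of nonnegative terms.

Mathematics Subject Classification: 65H10

## 1 Introduction

Let $D\subset R^n$ be open and convex, and let $F=(f_i):D\to R^n$ be continuously differentiable. We are concerned with the system

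$$F(x)=0. \tag{1.1}$$

Newton's method linearises all the equations in (1.1) at one point. Brown's method [3] linearises them one at a time, and eliminates an unknown after each linearisation; efficient implementations are due to Brent [2] and Gay [6]. Both methods have an analytic version, which uses derivatives, and a discretised one, which uses forward differences. In the setting of the Monotone Newton Theorem (MNT), where $F'$ is isotone and its values are nonsingular M-matrices, each method produces a decreasing sequence of upper bounds for the solution. An increasing sequence of lower bounds, the Fourier iterates, goes with it.

Frommer proved that Brown's method is monotone [4], and that its analytic version is at least as fast as Newton's [5]. Milaszewicz [7] obtained the strict comparison, including the Fourier iterates. He assumed that the Jacobian at the starting point is irreducible, that the first elimination changes the gradient of one of the remaining equations, and that $F'$ is not constant on any open set. He stated the same conclusion for discretised iterations with small increments, and a non-strict one for discretised iterations of almost linear systems. Brown sequences with different starting points are compared in [8].

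The proof in [7], which is the only proof of the strict comparison known to us, proceeds by induction on the dimension. It shows that the reduced systems inherit the hypotheses of the MNT, passes through an auxiliary partly linearised system, and compares block inverses of elimination matrices. The Fourier iterates require a different induction, and the steps after the first require a further comparison of Newton sequences.

Our purpose is to prove these comparison results (Theorems 4.3–4.6 and Corollaries 4.7 and 4.8 of [7]) without any of those constructions. Once the points at which Brown's method linearises are known to be ordered, it is enough to multiply the difference between the Newton and Brown iterates by the Newton matrix. The product is a sum of visibly nonnegative terms, and strictness can be read off from them. The same identity serves for the upper and lower iterates, and for the first step as well as the later ones. The only results quoted are two standard properties of M-matrices and the existence and uniqueness of the solution.

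Some ingredients are not new. The description of a Brown step by successive hyperplanes is standard (see [2] and [6]). Matrices whose rows are gradients taken at a decreasing chain of points were introduced in this context in [4], and Lemma 3.1 below is a form of the monotonicity theorem of [4] and [7]. We know [4] and [5] through the account in [7], and we claim no novelty for the non-strict analytic inequality or the idea behind it.

Section 2 fixes the hypotheses, and Section 3 orders the points generated within a Brown step. The comparison is proved in Section 4 and illustrated in Section 5.

## 2 The Monotone Newton Setting

Inequalities between vectors or matrices are entrywise, and $p<q$ means strict inequality in every entry. Gradients $f_i'$ are rows, and $e^j$ is the $j$-th coordinate vector. A Z-matrix is a square matrix with nonpositive off-diagonal entries, and a nonsingular M-matrix is a Z-matrix with a nonnegative inverse. We use the following facts ([1], Chapter 6).

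- **(M1)** If $C$ is a Z-matrix and $Cv>0$ for some $v>0$, then $C$ is a nonsingular M-matrix.
- **(M2)** An irreducible nonsingular M-matrix has a positive inverse.

The hypotheses of the MNT, as in [7], are in force throughout:

- $F$ is order convex on $D$, that is, $t\mapsto f_i(z+tr)$ is convex whenever $r\ge0$;
- $F'(w)$ is a nonsingular M-matrix for every $w\in D$;
- $x^0\le y^0$, $F(x^0)\le0\le F(y^0)$, and $Q:=\{w: x^0\le w\le y^0\}\subset D$;
- $F'$ is isotone on $Q$, that is, $F'(p)\le F'(q)$ whenever $p\le q$ in $Q$.

From the MNT we need only the following part ([9], Section 13.3).

**Theorem 2.1** *$F$ has exactly one zero $y^*$ in $Q$.*

A pair $(x,y)$ of points of $Q$ is called a *bracket* if $x\le y^*\le y$ and $F(x)\le0\le F(y)$. Thus $(x^0,y^0)$ is a bracket.

Write $f_i'[p,q]:=\int_0^1f_i'(p+t(q-p))\,dt$ for the mean gradient on a segment. Then

$$f_i(q)-f_i(p)=f_i'[p,q]\,(q-p), \tag{2.1}$$

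$$f_i'(p)\le f_i'[p,q]\le f_i'(q)\qquad\text{if } p\le q \text{ in } Q. \tag{2.2}$$

For $h>0$, the number $f_i'[z,z+hr]\,r$ is the forward difference quotient of $f_i$ in the direction $r$. For $h=0$ it is the directional derivative, so the analytic methods will be the case $h=0$. Order convexity gives

$$f_i'[z,z+hr]\,r\ge f_i'(z)\,r\qquad\text{if } r\ge0,\ h\ge0. \tag{2.3}$$

An increment $h\ge0$ is *admissible* for a step if the shifted points $z+hr$ which that step calls for lie in $D$. Zero is always admissible, and only admissible increments are considered.

Fix $v:=F'(x^0)^{-1}(1,\dots,1)^t$. Then $v>0$, and by isotonicity

$$F'(w)\,v>0\qquad\text{for all } w\in Q. \tag{2.4}$$

The Newton step from $(X,Y)$ with increment $h$ is

$$X^+:=X-J^{-1}F(X),\qquad Y^+:=Y-J^{-1}F(Y),\qquad J_{ij}:=f_i'[Y,Y+he^j]\,e^j .$$

Here $X^+$ is the Newton-Fourier iterate. The next lemma is classical.

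**Lemma 2.2** *If $(X,Y)$ is a bracket, then $J\ge F'(Y)$, $J^{-1}\ge0$, and $(X^+,Y^+)$ is a bracket with $X\le X^+$ and $Y^+\le Y$.*

**Proof.** $J$ is a Z-matrix, and $J\ge F'(Y)$ by (2.3). Hence $Jv>0$ and $J^{-1}\ge0$, which gives $X\le X^+$ and $Y^+\le Y$. By (2.1) and (2.2),

$$F(q)-F(p)\le J(q-p)\qquad\text{for } x^0\le p\le q\le Y.$$

Taking $(p,q)=(X,y^*)$ and $(y^*,Y)$ and multiplying by $J^{-1}$ gives $X^+\le y^*\le Y^+$. Taking $(p,q)=(X,X^+)$ and $(Y^+,Y)$ then gives $F(X^+)\le0\le F(Y^+)$. ∎

## 3 Brown's Method

A Brown step from $(x,y)$ with increment $h$ has $n$ stages. At the start of stage $i$, the unknowns $w_1,\dots,w_{i-1}$ are affine functions of $w_i,\dots,w_n$. These functions are substituted into $f_i$, and the result is linearised at $(y_i,\dots,y_n)$, with forward differences if $h>0$. The linearisation is set equal to zero and solved for $w_i$. After stage $n$, back substitution gives $y^+$.

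The Brown-Fourier iterate $x^+$ is found in the same way, with its own substitutions and with linearisations centred at $(x_i,\dots,x_n)$, but with the slopes already computed for $y^+$. This is Algorithm A of [7], with its complementary steps.

We rewrite the step in the original variables. The relations found before stage $i$ define two parallel affine subspaces, one for each iterate, on which $w_i,\dots,w_n$ are free coordinates. Let $z^i$ be the point of the first with free coordinates $y_i,\dots,y_n$. Let $u^i$ be the point of the second with free coordinates $x_i,\dots,x_n$. For $j\ge i$, let $r^j$ be the direction in these subspaces along which $w_j$ grows by one and the other free coordinates stay fixed; it depends on the stage. Define the row

$$a_i:=f_i'(z^i)+\sum_{j\ge i}\Big(f_i'[z^i,z^i+hr^j]\,r^j-f_i'(z^i)\,r^j\Big)(e^j)^t . \tag{3.1}$$

In the analytic case this is just $a_i=f_i'(z^i)$. For $j\ge i$ we have $a_ir^j=f_i'[z^i,z^i+hr^j]\,r^j$, which is the slope that the algorithm uses for $w_j$. The two linearisations of stage $i$ are therefore the restrictions, to the respective subspaces, of

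$$\ell_i(w):=f_i(z^i)+a_i(w-z^i),\qquad m_i(w):=f_i(u^i)+a_i(w-u^i).$$

Consequently, for $1\le i\le n+1$, the points $z^i$ and $u^i$ are determined by

$$\ell_\nu(z^i)=m_\nu(u^i)=0\quad(\nu<i),\qquad z^i_j=y_j,\quad u^i_j=x_j\quad(j\ge i). \tag{3.2}$$

In particular $(u^1,z^1)=(x,y)$ and $(u^{n+1},z^{n+1})=(x^+,y^+)$.

Both linear systems in (3.2) have the matrix $M_i$ with rows $a_1,\dots,a_{i-1},(e^i)^t,\dots,(e^n)^t$. The direction $r^j$ is the $j$-th column of $M_i^{-1}$, and we use this notation for $j<i$ as well. The pivot $a_ir^i$ is nonzero exactly when $M_{i+1}$ is nonsingular. Finally, $A$ denotes the matrix with rows $a_1,\dots,a_n$.

**Lemma 3.1** *If $(x,y)$ is a bracket, then no pivot vanishes,*

$$x=u^1\le\dots\le u^{n+1}=x^+\le y^*\le y^+=z^{n+1}\le\dots\le z^1=y, \tag{3.3}$$

*and $(x^+,y^+)$ is a bracket.*

**Proof.** We show by induction on $i$ that $M_i^{-1}\ge0$, $M_iv>0$, and

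$$u^1\le\dots\le u^i\le y^*\le z^i\le\dots\le z^1.$$

This is clear for $i=1$, since $M_1=I$. Assume it for all indices up to some $i\le n$.

The directions used so far are nonnegative, so (2.3) and (3.1) give $a_\nu\ge f_\nu'(z^\nu)$ for $\nu\le i$. Hence $M_{i+1}v>0$ by (2.4). The matrix $C:=M_{i+1}M_i^{-1}$ differs from $I$ only in row $i$, whose entries are $a_ir^j$. For $j\ne i$ we have $r^j\ge0$ and $r^j_i=0$, so that $f_i'(w)r^j\le0$ for all $w\in D$. Now $a_ir^j$ equals $f_i'(z^i)r^j$ if $j<i$, and $f_i'[z^i,z^i+hr^j]r^j$ if $j>i$. Thus $C$ is a Z-matrix. It maps $M_iv>0$ to $M_{i+1}v>0$, so (M1) gives $M_{i+1}^{-1}=M_i^{-1}C^{-1}\ge0$.

Next, $y-z^i$ and $u^i-x$ are nonnegative and have zero $i$-th component. Since $F'$ has nonpositive off-diagonal entries, $f_i(z^i)\ge f_i(y)\ge0$ and $f_i(u^i)\le f_i(x)\le0$. By (3.2),

$$M_{i+1}(z^i-z^{i+1})=f_i(z^i)\,e^i\ge0,\qquad M_{i+1}(u^{i+1}-u^i)=-f_i(u^i)\,e^i\ge0 .$$

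For $\nu\le i$, the inequality $a_\nu\ge f'_\nu(z^\nu)$ together with (2.1) and (2.2) yields

$$\ell_\nu(w)\le f_\nu(w)\ \text{ if } y^*\le w\le z^\nu,\qquad f_\nu(w)\le m_\nu(w)\ \text{ if } u^\nu\le w\le y^*. \tag{3.4}$$

In particular $\ell_\nu(y^*)\le0\le m_\nu(y^*)$. With (3.2) and $x\le y^*\le y$, this says that

$$M_{i+1}(z^{i+1}-y^*)\ge0,\qquad M_{i+1}(y^*-u^{i+1})\ge0 .$$

Multiplying the four vector inequalities by $M_{i+1}^{-1}$ completes the induction.

Finally, (3.4) gives $f_\nu(x^+)\le m_\nu(x^+)=0=\ell_\nu(y^+)\le f_\nu(y^+)$ for every $\nu$. ∎

**Remark.** In the analytic case $M_{i+1}$ is itself a Z-matrix, so (M1) applies to it directly and $C$ is not needed.

$F$ is called *almost linear* if $F(w)=Gw+(\varphi_i(w_i))$ for a constant matrix $G$ and scalar functions $\varphi_i$.

**Lemma 3.2** *If $F$ is almost linear, then $A=G+\mathrm{diag}\,(\varphi_i'[y_i,y_i+h])$, and the Brown step from a bracket $(x,y)$ coincides with the Newton step from $(x,y)$ with the same increment.*

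**Proof.** At stage $i$ we have $z^i_i=y_i$, $r^i_i=1$, and $r^j_i=0$ for $j>i$. So (3.1) gives the stated $A$, which is the Newton matrix at $y$. Since $y-z^i$ and $x-u^i$ have zero $i$-th component, $\ell_i(y)=f_i(y)$ and $m_i(x)=f_i(x)$. The equations $\ell_i(y^+)=m_i(x^+)=0$ therefore read $A(y-y^+)=F(y)$ and $A(x-x^+)=F(x)$. ∎

## 4 Comparison of the iterations

A Newton step from $(x,y)$ also fits the notation of Section 3: take $u^i:=x$ and $z^i:=y$ for $1\le i\le n$, and let $A$ be its matrix. For a step of either method from a bracket, Lemmas 2.2 and 3.1 then give, for $1\le i\le n$,

$$x\le u^i\le x^+\le y^+\le z^i\le y,\qquad f_i(z^i)=a_i(z^i-y^+),\qquad f_i(u^i)=a_i(u^i-x^+). \tag{4.1}$$

If the step is analytic, then $a_i=f_i'(z^i)$, and so $A\le F'(y)$.

**Lemma 4.1** *Let $(X,Y)$ and $(x,y)$ be brackets with $X\le x$ and $y\le Y$. Take a Newton step from $(X,Y)$, with matrix $J$, and a step of either method from $(x,y)$, with matrix $A$.*

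*(i) If $A\le J$, then $X^+\le x^+$ and $y^+\le Y^+$. The condition $A\le J$ holds whenever the step from $(x,y)$ is analytic.*

*(ii) Let both steps be analytic, let $F'(y^0)$ be irreducible, and let $A\ne J$. Then $y^+<Y^+$ if $Y\ne y^*$, and $X^+<x^+$ if $X\ne y^*$.*

**Proof.** Let $J_i$ be the $i$-th row of $J$. By the definition of the Newton step, $J_i(Y^+-y^+)=J_i(Y-y^+)-f_i(Y)$. By (2.1) and (4.1),

$$f_i(Y)=f_i'[z^i,Y](Y-z^i)+a_i(z^i-y^+).$$

Hence

$$J_i(Y^+-y^+)=\big(J_i-f_i'[z^i,Y]\big)(Y-z^i)+(J_i-a_i)(z^i-y^+). \tag{4.2}$$

The same computation with $X,u^i,x^+$ in place of $Y,z^i,y^+$ gives

$$J_i(x^+-X^+)=\big(J_i-f_i'[X,u^i]\big)(u^i-X)+(J_i-a_i)(x^+-u^i). \tag{4.3}$$

(i) Both mean gradients are at most $f_i'(Y)\le J_i$. So every factor on the right of (4.2) and (4.3) is nonnegative, and the conclusion follows from $J^{-1}\ge0$. For an analytic step, $A\le F'(y)\le F'(Y)\le J$.

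(ii) The off-diagonal entries of $J=F'(Y)$ are at most those of $F'(y^0)$, which are nonpositive. So $J$ is irreducible, and $J^{-1}>0$ by (M2). It is therefore enough that the right side of (4.2), respectively (4.3), be positive for one $i$.

Choose $i,j$ with $\partial_jf_i(z^i)<J_{ij}$. The three rows

$$J_i-a_i,\qquad J_i-f_i'[z^i,Y],\qquad J_i-f_i'[X,u^i]$$

then have positive $j$-th entries. For the second this follows from the continuity of $F'$ at $z^i$, and for the third from $u^i\le z^i$. Let $c>0$ be the least of these entries. The right sides of (4.2) and (4.3) are at least $c\,(Y-y^+)_j$ and $c\,(x^+-X)_j$, respectively. By (i),

$$Y-y^+\ge J^{-1}F(Y),\qquad x^+-X\ge-J^{-1}F(X).$$

Since $F(X)\le 0\le F(Y)$ and $y^*$ is the only zero in $Q$, the first vector is positive if $Y\ne y^*$, and the second if $X\ne y^*$. ∎

Let $(x_B^k,y_B^k)$ and $(x_N^k,y_N^k)$ be the Brown and Newton iterates that start from $(x^0,y^0)$. Step $k\to k+1$ uses the increment $h_k$ for Brown's method and $h_k'$ for Newton's. All these pairs are brackets, by Lemmas 2.2 and 3.1.

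**Theorem 4.2** *If the Brown iterations are analytic, or if $F$ is almost linear and $h_k\le h_k'$ for all $k$, then*

$$x_N^k\le x_B^k\le y^*\le y_B^k\le y_N^k\qquad(k\ge0). \tag{4.4}$$

**Proof.** Apply Lemma 4.1(i) inductively. In the almost linear case each $\varphi_i$ is convex, by order convexity. Its difference quotients thus increase with the base point and with the increment, and Lemma 3.2 gives $A\le J$. ∎

The strict comparison consists of the inequalities

$$y_B^k<y_N^k,\qquad\text{and also}\quad x_N^k<x_B^k\ \text{ if } F(x^0)\ne0. \tag{4.5}$$

If $F(x^0)=0$, all the Fourier iterates equal $y^*$. Our assumption concerns the points $z^i$ of the first analytic Brown step:

$$f_i'(z^i)\ne f_i'(y^0)\quad\text{for some } i. \tag{4.6}$$

The assumption made in [7], numbered (4.21) there, is that $f_i'(z^2)\ne f_i'(y^0)$ for some $i\ge2$, where $z^2=y^0-\big(f_1(y^0)/\partial_1f_1(y^0)\big)e^1$. It implies (4.6), because $z^i\le z^2\le y^0$ and $F'$ is isotone.

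**Theorem 4.3** *Let $F'(y^0)$ be irreducible and assume (4.6). Then the analytic iterates satisfy (4.5) for $k=1$. If moreover $F'$ is not constant on any nonempty open set, they satisfy (4.5) for all $k\ge1$.*

**Proof.** In the first step, (4.6) says that $A\ne J$. It also forces $y^0\ne y^*$, since $y^*\le z^i\le y^0$. So Lemma 4.1(ii) applies.

For a later step, put $(X,Y):=(x_N^k,y_N^k)$, and let $(x,y)$ be any bracket that satisfies (4.5) in place of $(x_B^k,y_B^k)$. If $F'(y)=F'(Y)$, isotonicity makes $F'$ constant on the nonempty open set $\{w:y<w<Y\}$, which is excluded. As $A\le F'(y)\le F'(Y)=J$, it follows that $A\ne J$. Also $y^*\le y<Y$, and $X<x\le y^*$ if $F(x^0)\ne0$. By Lemma 4.1(ii), the analytic Brown step from $(x,y)$ satisfies (4.5) for $k+1$. ∎

**Remark.** Condition (4.6) is also necessary for $y_B^1<y_N^1$ in the analytic case. If it fails, then $a_i=f_i'[z^i,y^0]=J_i$ for every $i$ by (2.2), and (4.2) gives $y_B^1=y_N^1$.

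**Corollary 4.4** *Under all the hypotheses of Theorem 4.3 there are positive numbers $\eta_0,\eta_1,\dots$ with the following property. Any Brown increments $0\le h_k\le\eta_k$ are admissible, and (4.4) and (4.5) hold for all $k\ge1$, whatever admissible increments are used in Newton's method. Without the hypothesis that $F'$ is not constant on any open set, this is true for the first step.*

**Proof.** By Lemma 4.1(i) and induction, the analytic Newton brackets lie inside the discretised ones. We may therefore take Newton's method to be analytic.

Suppose that $\eta_0,\dots,\eta_{k-1}$ have been chosen, and let $K_k$ be the set of brackets $(x_B^k,y_B^k)$ that they allow, with $K_0=\{(x^0,y^0)\}$. Assume that $K_k$ is compact and, if $k\ge1$, that its members satisfy (4.5). By the proof of Theorem 4.3, the step with $h=0$ from any member of $K_k$ satisfies (4.5) for $k+1$.

By (3.1) and (3.2), the Brown step is defined on a relatively open set of triples $(x,y,h)$ with $h\ge0$, and it is continuous there, also at $h=0$. By compactness, there is $\eta_k>0$ such that the step is defined and satisfies (4.5) on all of $K_k\times[0,\eta_k]$. Its image $K_{k+1}$ is compact, and it consists of brackets by Lemma 3.1. This completes the induction, and the bracket property supplies the remaining inequalities in (4.4). ∎

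**Remark.** Theorem 4.2 contains Theorems 4.3 and 4.6 of [7]. Theorem 4.3 and Corollary 4.4 contain Theorem 4.5 and Corollary 4.8 of [7].

The remaining comparison statements, Theorem 4.4 and Corollary 4.7 of [7], assert strict inequalities for almost linear $F$ under the hypothesis numbered (4.19) there. That hypothesis asks the discretised gradient of some $f_i$ with $i\ge2$ to change when only the first variable is moved. This cannot happen for almost linear $F$, so those two statements hold vacuously. In fact, by Lemma 3.2, the two methods with equal increments produce identical iterates for such $F$ in exact arithmetic.

## 5 A Numerical Example

The following system is due to a referee of [7]:

$$f_1(w)=w_1-w_2-5,\qquad f_2(w)=w_1w_2+6 .$$

We consider it on $D=\{w:w_2<0<w_1+w_2\}$ and let the starting point vary, a device which, as we recall, also appears in the journal version of [7]. Take

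$$x^0=(11/4,\,-9/4),\qquad y^0=(4+s,\,-1),\qquad 0\le s<1 .$$

The hypotheses of Section 2 hold, $F'$ is irreducible, and $y^*=(3,-2)$. Here $z^2=(4,-1)$, so (4.6) holds exactly when $s>0$. For a Brown increment $0\le h<1$, the second pivot is $3+h$ and

$$y_B^1=(4,-1)-\frac{2}{3+h}\,(1,1),\qquad x_B^1=x^0+\frac{3}{16(3+h)}\,(1,1).$$

The Newton iterates do not depend on their increment, and are given by the same formulas with $s$ in place of $h$.

Brown's first step is thus strictly better when $h<s$, the same when $h=s$, and strictly worse when $h>s$. So the smallness of the Brown increments in Corollary 4.4 cannot be dropped, even when (4.6) holds.

## 6 Final Remarks

Identity (4.2) separates the two sources of the advantage of Brown's method. Its first term is the error of Newton's linearisation at the point $z^i$. Its second term is the gain from using the smaller slope $a_i$ between $z^i$ and $y^+$. Lemma 4.1 uses nothing about the elimination beyond (4.1) and the size of the slopes, so it applies to any other scheme with those properties. The thresholds $\eta_k$ in Corollary 4.4 come from compactness, and no explicit values are claimed for them.
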